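\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{dataassumption}[theorem]{Data Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cov}{\mathcal{C}}
\newcommand{\Loss}{\mathsf{L}}
\newcommand{\Lc}{\Loss_{\mathsf{cond}}}
\newcommand{\Lj}{\Loss_{\mathsf{joint}}}
\newcommand{\Lo}{\Loss_{u|v}}
\newcommand{\dkl}{\mathsf{D}_{\mathsf{kl}}}
\newcommand{\MI}{\mathsf{MI}}
\DeclareMathOperator{\Tr}{Tr}
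\DeclareMathOperator{\rank}{rank}

\title{A Truncation Principle For Gaussian Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning fits the joint law of two data modalities by reweighting the product of their marginals. For Gaussian data and linear encoders, Baptista, Stuart and Tran determined the minimizers of three population losses, with and without a rank constraint. We give a simpler proof of all three theorems. A model of rank $r$ cannot distinguish the cross-covariance of the data from a rank-$r$ projection of it, so each constrained problem reduces to the unconstrained one, which is solved by matching moments. The argument uses neither a low-rank approximation theorem nor von Neumann's trace inequality. It also identifies every minimizer, and gives a closed form in the one case where the original answer was an auxiliary optimization problem.
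\end{abstract}

\section{Introduction}\label{sec:intro}

Contrastive learning trains a pair of encoders so that related samples from two modalities, such as images and captions, receive a high score \cite{clip}. The Gaussian case is one in which the trained model can be written down exactly \cite{bst}. This paper derives those exact solutions from a single elementary observation. Subsection~\ref{ssec:context} explains the observation and Subsection~\ref{ssec:contrib} lists what follows from it. Earlier work is discussed in Subsection~\ref{ssec:lit}, and notation is fixed in Subsection~\ref{ssec:notation}.

\subsection{Context}\label{ssec:context}

The main theoretical result of Baptista, Stuart and Tran \cite{bst} comes in three parts, their Theorems 5.1, 5.3 and 5.6. These treat a two-sided conditional loss, a one-sided conditional loss and a joint loss. In each part the dimension of the latent space bounds the rank of a matrix parameter, and this makes the problem nonconvex.

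The proofs in \cite[Appendix D]{bst} first evaluate each loss at a general parameter, using matrix formulas for Gaussian integrals and divergences. They then minimize the resulting expressions. The first two proofs rely on the generalized low-rank approximation theorem of Friedland and Torokhti \cite{ft}, and the third on von Neumann's trace inequality \cite{mirsky}.

Our proof moves the rank constraint from the parameter to the data. In whitened coordinates, every one of the losses depends on the data only through the inner product $\langle M,K\rangle_F$ of the parameter $M$ with the cross-covariance $K$. If $\Pi$ is the orthogonal projection onto the row space of $M$, then
\[
\langle M,K\rangle_F=\langle M,K\Pi\rangle_F .
\]
So $M$ can do no better than the \emph{unconstrained} optimum for data with cross-covariance $K\Pi$. That optimum improves as the singular values of $K\Pi$ increase, and truncating $K$ maximizes all of them at once.

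\subsection{Contributions and Paper Overview}\label{ssec:contrib}

The contributions are as follows.
\begin{enumerate}[label=(C\arabic*)]
\item We turn the observation above into one lemma, proved by a dimension count, which removes the rank constraint from all three problems and identifies all minimizers.
\item We deduce the three theorems of \cite{bst}, and their corollaries. Besides the lemma we use only the singular value decomposition, basic properties of Gaussian densities, and nonnegativity of relative entropy. To find the minimizers of the one-sided and joint losses we evaluate these losses at the optimum alone.
\item We solve the rank-constrained one-sided problem in closed form. We also recover the implicit solution given in \cite{bst}, in which one sign needs correcting.
\end{enumerate}
Section~\ref{sec:CL} defines the losses and states the lemma, addressing (C1). Section~\ref{sec:GS} states the results in (C2) and (C3), and Section~\ref{sec:disc} concludes. Complete proofs are in Appendices~\ref{app:lemma} and~\ref{app:gauss}.

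\subsection{Literature Review}\label{ssec:lit}

The problems and theorems are those of \cite{bst}, which contains the only earlier proof of the three theorems known to us. The framework has since been used to study expressivity \cite{sw}. Other analyses of linear contrastive learning also lead to a singular value decomposition of a cross-covariance matrix \cite{nakada,sui}. The optimal unconstrained quadratic score for Gaussian data is familiar in the estimation of mutual information \cite{amn,gasn}.

The ingredients of our argument are classical. Projection onto the row space of a competitor is the standard first step in proving the Eckart--Young theorem \cite{ey}; see \cite[Chapter 3]{bhk}. For the two-sided loss, which is quadratic, our argument amounts to a proof of that theorem. What we add is that the same step, applied to the data distribution, settles the two non-quadratic problems as well. That projection decreases singular values is a separation theorem of Poincar\'e type \cite{rao}, and we include its usual proof. The relative entropy identity used for the joint loss is the moment matching principle for exponential families; see \cite{csiszar}.

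The one-sided problem has close relatives in statistics. It is a population version of maximum likelihood reduced-rank regression, which Anderson \cite{anderson} solved in terms of canonical correlations \cite{hotelling}. The closed form in (C3) is his solution in the present parameterization. Tsur, Goldfeld and Greenewald \cite[Proposition 2]{tgg} prove the related fact that the leading canonical variates maximize Gaussian mutual information among linear projections. Low-rank approximation of Gaussian posteriors is studied in \cite{spantini,cl}. None of these results is assumed below.

\subsection{Notation}\label{ssec:notation}

The modalities are $u\in\R^{n_u}$ and $v\in\R^{n_v}$. Throughout, $n=\min(n_u,n_v)$ and $1\le r\le n$; the choice $r=n$ makes the constraint $\rank A\le r$ on an $n_u\times n_v$ matrix vacuous. Subscripts on a measure, as in $\mu_u$ and $\mu_{u|v}$, indicate marginals and conditionals. We write $\dkl$ for relative entropy, $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\preceq$ for the positive semidefinite order.

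In a singular value decomposition (SVD) $K=U\Sigma V^\top$ of an $n_u\times n_v$ matrix, $U$ and $V$ have $n$ orthonormal columns and $\Sigma$ is diagonal with entries $\sigma_1(K)\ge\dots\ge\sigma_n(K)\ge 0$. Setting all but the first $r$ entries to zero gives $\Sigma_r$ and the \emph{truncation} $K_r=U\Sigma_rV^\top$. Equivalently, $K_r=K\Pi$, where $\Pi$ projects orthogonally onto the span of $r$ leading eigenvectors of $K^\top K$. The truncation is unique unless $r<n$ and $\sigma_r(K)=\sigma_{r+1}(K)>0$. When we describe minimizers in terms of a truncation, all choices of it are included.

\section{Contrastive Learning}\label{sec:CL}

Subsection~\ref{ssec:loss} recalls the losses from \cite{bst}. Subsection~\ref{ssec:white} shows how they depend on the data, and Subsection~\ref{ssec:trunc} states the lemma that exploits this dependence.

\subsection{Population Level Losses}\label{ssec:loss}

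Let $\mu$ be the law of $(u,v)$. A score $s(u,v)$ defines the model $\nu\propto e^{s}\,\mu_u\otimes\mu_v$ and the conditional models $\nu_{u|v}\propto e^{s(\cdot,v)}\mu_u$ and $\nu_{v|u}\propto e^{s(u,\cdot)}\mu_v$. The one-sided, two-sided and joint losses are
\begin{subequations}\label{eq:losses}
\begin{align}
\Lo&=-\E_\mu s+\E_{v\sim\mu_v}\log\E_{u\sim\mu_u}e^{s},\\
\Lc&=\tfrac12\bigl(\Lo+\Loss_{v|u}\bigr),\\
\Lj&=-\E_\mu s+\log\E_{\mu_u\otimes\mu_v}e^{s},
\end{align}
\end{subequations}
where $\Loss_{v|u}$ is obtained by exchanging $u$ and $v$. A loss is $+\infty$ if its normalizing integral diverges. When the mutual information $\MI(\mu)=\dkl(\mu\|\mu_u\otimes\mu_v)$ is finite,
\begin{equation}\label{eq:KL}
\E_{v\sim\mu_v}\dkl(\mu_{u|v}\|\nu_{u|v})
=\E_\mu\log\frac{d\mu_{u|v}}{d\mu_u}-\E_\mu\log\frac{d\nu_{u|v}}{d\mu_u}
=\MI(\mu)+\Lo .
\end{equation}
Averaging this identity with its counterpart for $v|u$ gives \cite[Theorem 3.2]{bst}, by the same calculation as there.

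\begin{dataassumption}\label{as:data}
From now on $\mu=\cN(0,\cov)$, where $\cov$ is positive definite with blocks $\cov_{uu},\cov_{uv},\cov_{vu},\cov_{vv}$. The conditional covariances are $\cov_{u|v}=\cov_{uu}-\cov_{uv}\cov_{vv}^{-1}\cov_{vu}$ and $\cov_{v|u}=\cov_{vv}-\cov_{vu}\cov_{uu}^{-1}\cov_{uv}$.
\end{dataassumption}

We consider the \emph{quadratic score}
\begin{equation}\label{eq:score}
s(u,v)=\langle u,Av\rangle-\tfrac12\langle u,Bu\rangle,
\end{equation}
and the \emph{bilinear score}, in which $B=0$. Only the symmetric part of $B$ matters, so we take $B$ symmetric. For linear encoders $G,H$ with values in $\R^r$, put $A=G^\top H$ and $B=G^\top G$; both have rank at most $r$. The bilinear score is then $\langle Gu,Hv\rangle$. The quadratic score is $-\frac12|Gu-Hv|^2$, up to a function of $v$ that cancels from $\Lo$. Our $\Lo(A,B)$ is denoted $\Lc(A,B;2,0)$ in \cite{bst}.

\subsection{Whitened Coordinates}\label{ssec:white}

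Put $x=\cov_{uu}^{-1/2}u$ and $y=\cov_{vv}^{-1/2}v$, and define
\begin{equation}\label{eq:white}
K=\cov_{uu}^{-1/2}\cov_{uv}\cov_{vv}^{-1/2},\qquad
M=\cov_{uu}^{1/2}A\,\cov_{vv}^{1/2},\qquad
Q=\cov_{uu}^{1/2}B\,\cov_{uu}^{1/2}.
\end{equation}
Ranks are unchanged, and the score becomes $\langle x,My\rangle-\frac12\langle x,Qx\rangle$. Under $\mu$, each of $x$ and $y$ is standard normal and $\E_\mu xy^\top=K$. Positive definiteness of $\cov$ is equivalent to $\sigma_1(K)<1$, and every such $K$ arises from a distribution satisfying Data Assumption~\ref{as:data}.

Apart from $\E_\mu\langle x,My\rangle=\langle M,K\rangle_F$, every term in \eqref{eq:losses} involves only the marginals. Hence, with $\theta=M$ or $\theta=(M,Q)$, each loss has the form
\begin{equation}\label{eq:form}
\Loss(\theta;K)=\Psi(\theta)-\langle M,K\rangle_F,
\end{equation}
where $\Psi$ takes values in $\R\cup\{+\infty\}$ and does not depend on $K$.

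\subsection{The Truncation Principle}\label{ssec:trunc}

The next lemma, proved in Appendix~\ref{app:lemma}, says that constraining the rank of the model is the same as truncating the data. Its hypotheses concern only the unconstrained problem.

\begin{lemma}\label{lem:trunc}
Let $\Loss$ have the form \eqref{eq:form}, let $b\in(0,\infty]$, and let $f\colon[0,b)\to\R$ be strictly increasing. Suppose that, for every $K$ with $\sigma_1(K)<b$:
\begin{enumerate}[label=(\roman*)]
\item $\Loss(\cdot\,;K)$ has a unique minimizer $\theta^*(K)$, and its component $M^*(K)$ vanishes on $\ker K$;
\item the minimum value is $-F(K)$, where $F(K)=\sum_{i=1}^n f(\sigma_i(K))$.
\end{enumerate}
Then, for every such $K$, the minimizers of $\Loss(\cdot\,;K)$ subject to $\rank M\le r$ are exactly the parameters $\theta^*(K_r)$, and the minimum value is $-F(K_r)$.
\end{lemma}

\section{Gaussian Minimizers}\label{sec:GS}

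Subsections~\ref{ssec:cond}, \ref{ssec:one} and~\ref{ssec:joint} contain Theorems 5.1, 5.3 and 5.6 of \cite{bst} respectively, each followed by its corollary. Throughout, $K=U\Sigma V^\top$ is the matrix in \eqref{eq:white}; its singular values are the canonical correlations of $u$ and $v$. The proofs are in Appendix~\ref{app:gauss}.

\subsection{Bilinear Score: Two-Sided Loss}\label{ssec:cond}

We start with the population form of the standard contrastive loss.

\begin{theorem}\label{thm:cond}
The minimizers of $\Lc(A)$ subject to $\rank A\le r$ are exactly
\[
A=\cov_{uu}^{-1/2}K_r\,\cov_{vv}^{-1/2}.
\]
In particular, the unique unconstrained minimizer is $\cov_{uu}^{-1}\cov_{uv}\cov_{vv}^{-1}$.
\end{theorem}

\begin{corollary}\label{cor:cond}
At the unconstrained minimizer, $\nu_{u|v}=\cN(\cov_{uv}\cov_{vv}^{-1}v,\cov_{uu})$ and $\nu_{v|u}=\cN(\cov_{vu}\cov_{uu}^{-1}u,\cov_{vv})$. Both means are correct. Each covariance exceeds the true one by a positive semidefinite matrix, which is zero only if $u$ and $v$ are independent.
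\end{corollary}

\subsection{Quadratic Score: One-Sided Loss}\label{ssec:one}

The additional parameter $B$ allows the covariance of one conditional to be fitted too.

\begin{theorem}\label{thm:one}
The minimizers of $\Lo(A,B)$ subject to $\rank A\le r$ are exactly
\begin{equation}\label{eq:AB}
A=\cov_{uu}^{-1/2}(I-K_rK_r^\top)^{-1}K_r\,\cov_{vv}^{-1/2},\qquad
B=\cov_{uu}^{-1/2}\bigl((I-K_rK_r^\top)^{-1}-I\bigr)\cov_{uu}^{-1/2}.
\end{equation}
They satisfy $\rank B\le r$, so they are also exactly the minimizers when both ranks are constrained. The unique unconstrained minimizer is
\begin{equation}\label{eq:ABfull}
A=\cov_{u|v}^{-1}\cov_{uv}\cov_{vv}^{-1},\qquad
B=\cov_{uu}^{-1}\cov_{uv}\cov_{v|u}^{-1}\cov_{vu}\cov_{uu}^{-1}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:one}
At the unconstrained minimizer, $\nu_{u|v}=\mu_{u|v}$.
\end{corollary}

In \cite{bst} the constrained solution is described by an optimization problem for $B$. Formula \eqref{eq:AB} makes that description unnecessary, but we prove it as well so that the whole of the original statement is covered. The logarithm below carries a plus sign in \cite{bst}; Remark~\ref{rem:sign} shows that this is a misprint.

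\begin{proposition}\label{prop:implicit}
Write $\Lambda=B+\cov_{uu}^{-1}$ and, when $\Lambda\succ0$, $T=\Lambda^{1/2}\cov_{uv}\cov_{vv}^{-1/2}$. A pair $(A,B)$ minimizes $\Lo$ subject to $\rank A\le r$ and $\rank B\le r$ if and only if $B$ minimizes
\begin{equation}\label{eq:implicit}
\Tr(\Lambda\cov_{u|v})-\log\det(\Lambda\cov_{u|v})+\|T_r-T\|_F^2
\end{equation}
subject to $\rank B\le r$ and $\Lambda\succ0$, and $A=\Lambda^{1/2}T_r\,\cov_{vv}^{-1/2}$.
\end{proposition}

\subsection{Bilinear Score: Joint Loss}\label{ssec:joint}

The joint loss shrinks the canonical correlations by the following function.

\begin{definition}\label{def:h}
Let $h\colon[0,\infty)\to[0,1)$ be the inverse of the increasing map $d\mapsto d/(1-d^2)$. Explicitly, $h(0)=0$ and $h(\sigma)=(\sqrt{1+4\sigma^2}-1)/(2\sigma)$ for $\sigma>0$.
\end{definition}

Thus $h$ is smooth and strictly increasing, and $0<h(\sigma)<\sigma$ for $\sigma>0$.

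\begin{theorem}\label{thm:joint}
The minimizers of $\Lj(A)$ subject to $\rank A\le r$ are exactly
\[
A=\cov_{uu}^{-1/2}Uh(\Sigma_r)V^\top\cov_{vv}^{-1/2}
=\cov_{uu}^{-1/2}\bigl(Uh(\Sigma)V^\top\bigr)_r\,\cov_{vv}^{-1/2},
\]
where $h$ acts on the diagonal entries. In particular, the unique unconstrained minimizer is $\cov_{uu}^{-1/2}Uh(\Sigma)V^\top\cov_{vv}^{-1/2}$.
\end{theorem}

\begin{corollary}\label{cor:joint}
The marginal $\nu_u$ is $\cN(0,S(\Sigma_r))$ at the minimizer in Theorem~\ref{thm:cond}, and $\cN(0,S(h(\Sigma_r)))$ at the minimizer in Theorem~\ref{thm:joint}, where
\[
S(D)=\cov_{uu}^{1/2}(I-UD^2U^\top)^{-1}\cov_{uu}^{1/2}.
\]
Moreover $\cov_{uu}\preceq S(h(\Sigma_r))\preceq S(\Sigma_r)$. Both inequalities are strict for the variance of each canonical variate $(U^\top x)_i$ with $i\le r$ and $\sigma_i(K)>0$.
\end{corollary}

\section{Discussion and Outlook}\label{sec:disc}

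Lemma~\ref{lem:trunc} explains why three different losses select the same latent subspaces: each has an optimal value that improves with every canonical correlation. The losses differ in the weight they give to a retained correlation $\sigma$, namely $\sigma$, $\sigma/(1-\sigma^2)$ or $h(\sigma)$. Since the lemma asks only that $f$ be increasing, it may be useful for other losses whose dependence on paired data is linear in the score. It does not cover normalized or nonlinear encoders, for which the loss no longer has the form \eqref{eq:form}.

\appendix

\section{Proof of the Truncation Principle}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $\rank M\le r$, and choose an orthogonal projection $\Pi$ of rank $r$ with $M\Pi=M$. For $i\le r$, the span of the first $i$ left singular vectors of $K\Pi$ contains a unit vector $z$ orthogonal to the first $i-1$ left singular vectors of $K$. Hence
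\[
\sigma_i(K\Pi)\le|\Pi K^\top z|\le|K^\top z|\le\sigma_i(K).
\]
For $i>r$ we have $\sigma_i(K\Pi)=0$. Since $\langle M,K\rangle_F=\langle M,K\Pi\rangle_F$, it follows that
\begin{equation}\label{eq:chain}
\Loss(\theta;K)=\Loss(\theta;K\Pi)\ge-F(K\Pi)\ge-F(K_r).
\end{equation}
Now let $\theta=\theta^*(K_r)$, and let $\Pi$ project onto the first $r$ right singular vectors of $K$. Then $K\Pi=K_r$, and $M\Pi=M$ by (i). So $\theta$ is feasible and gives equality throughout \eqref{eq:chain}. It is therefore a minimizer.

It remains to see that there are no others. Equality in \eqref{eq:chain} forces $\theta=\theta^*(K\Pi)$ and $\sigma_i(K\Pi)=\sigma_i(K_r)$ for all $i$. Let $w_j$ be an orthonormal eigenbasis of $K^\top K$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The numbers $c_j=|\Pi w_j|^2$ lie in $[0,1]$ and sum to $r$, so
\[
0=\|K_r\|_F^2-\|K\Pi\|_F^2=\sum_{j\le r}(\lambda_j-\lambda_r)(1-c_j)+\sum_{j>r}(\lambda_r-\lambda_j)c_j .
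\]
Every term is nonnegative. Thus $\Pi w_j=w_j$ if $\lambda_j>\lambda_r$, and $\Pi w_j=0$ if $\lambda_j<\lambda_r$. The range of $\Pi$ is therefore spanned by $r$ leading eigenvectors of $K^\top K$, and $K\Pi$ is a truncation of $K$.
\end{proof}

\section{Proofs of the Gaussian Results}\label{app:gauss}

For each theorem we solve the unconstrained problem in the coordinates \eqref{eq:white} and apply Lemma~\ref{lem:trunc}.

\begin{proof}[Proof of Theorem~\ref{thm:cond} and Corollary~\ref{cor:cond}]
For standard normal $x$ we have $\log\E_x e^{\langle x,My\rangle}=\frac12|My|^2$, whose mean over $y$ is $\frac12\|M\|_F^2$. Exchanging $x$ and $y$ gives the same value. Hence
\begin{equation}\label{eq:square}
\Lc=\tfrac12\|M\|_F^2-\langle M,K\rangle_F=\tfrac12\|M-K\|_F^2-\tfrac12\|K\|_F^2 .
\end{equation}
Lemma~\ref{lem:trunc} applies to this expression with $M^*(K)=K$, $f(\sigma)=\sigma^2/2$ and $b=\infty$, proving the theorem.

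For the corollary, reweighting $\cN(0,\cov_{uu})$ by $e^{\langle u,Av\rangle}$ gives $\cN(\cov_{uu}Av,\cov_{uu})$. The excess covariance is $\cov_{uv}\cov_{vv}^{-1}\cov_{vu}\succeq0$, which vanishes only if $\cov_{uv}=0$. The other conditional is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one} and Corollary~\ref{cor:one}]
The loss is infinite unless $P=I+Q\succ0$. In that case the model and true conditionals are
\[
\nu_{x|y}=\cN(P^{-1}My,\,P^{-1}),\qquad \mu_{x|y}=\cN(Ky,\,I-KK^\top).
\]
By \eqref{eq:KL}, $\Lo\ge-\MI(\mu)$, with equality exactly when these agree for almost every $y$, that is, when
\[
P=(I-KK^\top)^{-1},\qquad M=PK .
\]
This proves the corollary. The mutual information is the entropy of $\mu_x$ minus that of $\mu_{x|y}$, namely $-\frac12\log\det(I-KK^\top)$. So Lemma~\ref{lem:trunc} applies with $f(\sigma)=-\frac12\log(1-\sigma^2)$ and $b=1$, and gives \eqref{eq:AB}.

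At this minimizer $Q=U\Sigma_r^2(I-\Sigma_r^2)^{-1}U^\top=K_r(I-K_r^\top K_r)^{-1}K_r^\top$, which has rank at most $r$. To obtain \eqref{eq:ABfull}, take $r=n$ and substitute $I-KK^\top=\cov_{uu}^{-1/2}\cov_{u|v}\cov_{uu}^{-1/2}$ in $M$ and $I-K^\top K=\cov_{vv}^{-1/2}\cov_{v|u}\cov_{vv}^{-1/2}$ in $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint} and Corollary~\ref{cor:joint}]
Write $\nu^M$ for the model with parameter $M$, and $Z(M)$ for its normalizing constant, so that $\Lj(M)=\log Z(M)-\langle M,K\rangle_F$. First consider $M=UDV^\top$, with $D$ diagonal with entries $d_i\in[0,1)$. In orthonormal bases extending the columns of $U$ and $V$, the score is $\sum_i d_ix_iy_i$. So $\nu^M$ is a product of centered Gaussian pairs $(x_i,y_i)$ with covariance
\begin{equation}\label{eq:pair}
\begin{pmatrix}1&-d_i\\-d_i&1\end{pmatrix}^{-1}=\frac1{1-d_i^2}\begin{pmatrix}1&d_i\\d_i&1\end{pmatrix},
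\end{equation}
and of standard normals in any remaining coordinates. Also $Z(M)=\prod_i(1-d_i^2)^{-1/2}$.

Take $M^*=Uh(\Sigma)V^\top$ and $\nu^*=\nu^{M^*}$. By \eqref{eq:pair} and Definition~\ref{def:h}, $\E_{\nu^*}xy^\top=K$. Hence, for an arbitrary matrix $M$ with $Z(M)<\infty$,
\[
\Lj(M)-\Lj(M^*)=\E_{\nu^*}\langle x,(M^*-M)y\rangle+\log\frac{Z(M)}{Z(M^*)}=\dkl(\nu^*\|\nu^M),
\]
which is positive unless $M=M^*$. The matrix $M^*$ vanishes on $\ker K$ because $h(0)=0$. The minimum value is $-\sum_if(\sigma_i(K))$, where
\[
f(\sigma)=\sigma h(\sigma)+\tfrac12\log\bigl(1-h(\sigma)^2\bigr),\qquad
f'=h+\Bigl(\sigma-\frac{h}{1-h^2}\Bigr)h'=h .
\]
Thus $f$ is strictly increasing, and Lemma~\ref{lem:trunc} with $b=1$ shows that the constrained minimizers are $M=Uh(\Sigma_r)V^\top$. These are the truncations of $Uh(\Sigma)V^\top$, since $h$ is strictly increasing.

For the corollary, \eqref{eq:pair} shows that $x_i$ has variance $(1-d_i^2)^{-1}$, so $u$ has covariance $S(D)$. Compare $D=0$, $D=h(\Sigma_r)$ and $D=\Sigma_r$, using $0<h(\sigma)<\sigma$ for $\sigma>0$.
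\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:implicit}]
The loss is finite only if $\Lambda\succ0$. Up to a constant, it is then the expected negative log-density of $\nu_{u|v}=\cN(\Lambda^{-1}Av,\Lambda^{-1})$. Put $N=\Lambda^{-1/2}A\,\cov_{vv}^{1/2}$, which has the same rank as $A$. Under $\mu$ we have $\Lambda^{1/2}u=Ty+\Lambda^{1/2}\eta$, with $\eta\sim\cN(0,\cov_{u|v})$ independent of $y$. Hence, for constants $c,c'$ depending only on $\cov$,
\begin{align*}
2\Lo&=\E_\mu|\Lambda^{1/2}u-Ny|^2-\log\det\Lambda+c\\
&=\Tr(\Lambda\cov_{u|v})-\log\det(\Lambda\cov_{u|v})+\|N-T\|_F^2+c'.
\end{align*}
We minimized \eqref{eq:square} under the rank constraint for an arbitrary matrix $K$. Taking $T$ for that matrix shows that, for fixed $B$, the optimal choices are exactly $N=T_r$. Substituting them leaves \eqref{eq:implicit}.
\end{proof}

\begin{remark}\label{rem:sign}
Take $n_u=n_v=r=1$, unit variances and correlation $\sigma\in(0,1)$. With a plus sign before the logarithm, \eqref{eq:implicit} would be $t+\log t$, where $t=(1+B)(1-\sigma^2)$. This is strictly increasing in $B$, so it would prefer $B=0$ to the minimizer $B=\sigma^2/(1-\sigma^2)$ given by \eqref{eq:ABfull} and by the first half of \cite[Theorem 5.3]{bst}. With the minus sign the minimum is at $t=1$, as required.
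\end{remark}

\begin{remark}\label{rem:encoders}
The pair \eqref{eq:AB} is realized by encoders with values in $\R^r$. Write $K_r=\widehat U\widehat\Sigma\widehat V^\top$, keeping only the first $r$ singular values and vectors, and set
\[
G=\widehat\Sigma(I-\widehat\Sigma^2)^{-1/2}\widehat U^\top\cov_{uu}^{-1/2},\qquad
H=(I-\widehat\Sigma^2)^{-1/2}\widehat V^\top\cov_{vv}^{-1/2}.
\]
Then $G^\top H=A$ and $G^\top G=B$. So minimizing over $(A,B)$, and ignoring the fact that they share the factor $G$, also solves the problem for the encoders.
\end{remark}

\end{document}
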